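# The Memory–Communication Trade-off of Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace and adapter methods let a client train a small private state on top of a frozen model. We determine how much communication such local training can save. Let the model have $d$ parameters, and let each client have $s$ bits of writable memory. Even if all clients hold the same $L$-smooth objective with initial gap $\Delta$, finding an $\varepsilon$-stationary point takes
$$\Theta\Big(\frac{dL\Delta}{\varepsilon^2}\,2^{-s/d}\Big)$$
bits per link, up to an additive term of $d$ times a logarithm. Thus each extra bit of memory per parameter halves the communication. The lower bound covers all randomized algorithms with at most $2^d$ gradient calls, and for $s\le d$ it needs no limit on calls. A drift-corrected algorithm attains it for clients with Hessian dissimilarity $\delta$, up to $s=d\log_2(L/\delta)$. This is, within $O(d)$ bits, the memory needed to reach the communication cost of full-memory drift correction. We also find the minimax rate of memory-limited training with stochastic gradients, up to a logarithmic factor.

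## 1 Introduction

Federated learning trades local computation for communication. Distributed gradient descent finds an $\varepsilon$-stationary point in $O(T_\varepsilon)$ rounds, where
$$T_\varepsilon:=L\Delta/\varepsilon^2 .$$
If the client Hessians differ from their mean by at most $\delta$, drift-corrected local steps reduce this to $O(\delta\Delta/\varepsilon^2)$ rounds [3]. These steps use a private, full-size iterate, which a small device may be unable to afford.

Subspace methods freeze the shared model during a round and train only $r\ll d$ coordinates. Zhu, Huang, Xu and Li [1] ask whether drift correction can work at this scale, so that memory, communication and computation are saved together. For their method SSF, with $N$ clients, $K$ local steps, $T$ rounds and noise variance $\sigma^2$, they bound the squared gradient norm by a quantity of order
$$\frac{L\Delta}{\rho^2T}+\frac{\sigma}{\rho}\sqrt{\frac{L\Delta}{NKT}},\qquad \rho=\frac rd,\tag{1}$$
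apart from an initialization term. The slowdown in (1) outweighs the saving per round.

This leaves the basic question open: *how much memory does a client need before local training saves communication?* A better method might use adaptive subspaces or nonlinear adapters, or solve each local problem exactly. We answer the question for all such methods. Our contributions are the following.

- **A sharp trade-off (Theorem 1).** With $s$ writable bits per client and at most $2^d$ gradient calls, $\Omega(dT_\varepsilon2^{-s/d})$ bits per link are necessary. This holds with identical clients, exact gradients, free uploads and arbitrary encodings. An algorithm with $O(dT_\varepsilon(2^{-s/d}+\delta/L))$ bits, plus a start-up cost, matches it. For $s\le d$, even unlimited local computation gains only a constant factor over quantized gradient descent.

- **The memory needed for drift correction (Corollary 1).** Communication $O(d\delta\Delta/\varepsilon^2)$ is reached at $s=d\log_2(L/\delta)\pm O(d)$. The leading constant is exact.

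- **The optimal stochastic rate (Theorem 2, Corollary 2).** For clients that store and exchange $O(r)$ words, the minimax rate is, up to logarithms,
$$\frac{L\Delta}{\rho T}+\sigma\sqrt{\frac{L\Delta}{\rho NKT}}.\tag{2}$$

## 2 Related Work

### 2.1 Local Training under Heterogeneity

SCAFFOLD [2] corrects client drift with control variates. FedRed [3] attains the round complexity quoted above, and [4] gives a recent analysis of SCAFFOLD under Hessian similarity. These methods use full-size local iterates. Our algorithm applies the same kind of correction to a quantized iterate. It transmits the correction using the modular lattice coding idea of Davies et al. [5].

### 2.2 Compression and Communication Lower Bounds

Bit lower bounds for distributed convex optimization go back to Tsitsiklis and Luo [6]. For nonconvex objectives, Huang et al. [7] and Gruntkowska et al. [8] split a chain function among clients and restrict the form of compression. Tyurin [9] treats identical clients, for zero-respecting methods with random sparsification. None of these bounds involves client memory. Without a memory limit, a client in our hard instance could solve the problem without downloading anything.

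### 2.3 Subspace Methods and Memory Limits

ReLoRA [10], GaLore [11], FedSLoP [12] and SSF [1] reduce the trainable or optimizer state through low-rank structure. Known memory–query trade-offs [13, 14] show that superlinear memory helps in convex optimization. Our question is closer to the I/O complexity of Hong and Kung [15], but we do not fix a computation graph. A sample penalty of order $d/s$ for keeping $s$ bits per gradient is known for convex problems [16]. Theorem 2 proves it for stationary points.

### 2.4 Positioning of This Work

Hidden paths and chains are standard in query lower bounds [17, 18]. Our construction uses the architecture of Zhou, Liu and Suzuki [19], in which a channel descends along a time coordinate and is hidden by nested platforms that slope the other way.

A query bound does not control the precision of the queries, and precision is what costs memory. We therefore make each platform open as a cone from a waypoint. This forces an algorithm to locate every waypoint within $O(\varepsilon/L)$, however far apart the waypoints are, with constants independent of $d$. The smoothing is that of Lasry and Lions [20], and the Bernoulli noise in Theorem 2 follows Arjevani et al. [21]. To our knowledge, the resulting trade-off is new.

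## 3 Methodology

### 3.1 Problem setup and resource model

The objective is $F=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$, and client $i$ has a gradient oracle for $F_i$. Each client has two kinds of storage:

- a **workspace** of $s$ writable bits, initially zero;
- a read-only **log** of all the bits it has downloaded, which is not charged to $s$.

The server has unlimited memory, and all parties share a random seed. A run is a sequence of events of three types.

1. *Local step.* A client computes a point from its workspace and log and calls its oracle there. It then overwrites its workspace with a function of the workspace, log and reply. It may skip the call.
2. *Upload slot.* Each client sends one bit, computed from its workspace and log.
3. *Download slot.* The server appends one bit to each log. Different clients may get different bits.

All maps are arbitrary measurable functions and may depend on the seed. The order of events may depend on the history of workspaces and messages. At the end, the server outputs a point $\hat x$.

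We write $B$ for the number of slots, that is, the bits per link, and $Q$ for the total number of oracle calls. These budgets hold on every run. An algorithm *succeeds* if $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $2/3$ on every admissible instance. Our lower bounds count only download slots, and they hold even if the server sees all workspaces.

The log represents the frozen model, and the workspace represents whatever the client trains. A client that overwrites its copy of the model must count that copy as workspace. SSF fits the model with a workspace of $O(r)$ words when its full control variates are kept at the server. So does any scheme that trains an $s$-bit adapter and periodically merges it, since a merge is a download of $s$ bits.

### 3.2 Algorithmic intuition

Gradient descent needs its iterate only to precision about $\varepsilon/L$. At this precision, $s$ bits describe a displacement of length about $2^{s/d}\varepsilon/L$. A client can therefore take about $2^{s/d}$ normalized steps before its workspace overflows. It then transfers only the leading $O(1)$ bits per coordinate to the shared model and keeps the rest. The drift correction stays accurate for about $L/\delta$ steps.

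### 3.3 Main algorithm

Replace $F_i(x)$ by $L\varepsilon^{-2}F_i(\varepsilon x/L)$. The smoothness constant and target accuracy become $1$, the gap becomes $T_\varepsilon$, and the dissimilarity becomes $\bar\delta=\delta/L$. Let $[v]$ be a nearest point to $v$ in the lattice $\mathcal L=\frac1{16\sqrt d}\mathbb Z^d$, so that $\|[v]-v\|\le1/32$. Put
$$\kappa=\min\{2^{s/d-10},\ 1/(8\bar\delta),\ T_\varepsilon\}.$$
The anchor $a$ and correction $c$ are read from the logs. The displacement $v$ is in the workspace of client 1. To *refresh* means to set
$$c=\Big[\frac1N\sum_iD_i\Big],\qquad D_i=[\nabla F_i(a)]-[\nabla F_1(a)].$$

> **Algorithm 1** (for $\kappa\ge1$). Set $a=v=0$ and refresh. Then repeat:
>
> 1. Client 1 computes $g=\nabla F_1(a+v)+c$.
> 2. If $\|g\|\le3/4$, it uploads $v$, and the server outputs $a+v$ and stops.
> 3. It sets $v\leftarrow v-[g/(4\|g\|)]$.
> 4. If $\|v\|>\kappa$, it uploads $b=[v/\kappa]$, which the server broadcasts. Set $a\leftarrow a+[\kappa b]$ and $v\leftarrow v-[\kappa b]$, and refresh.

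If $\kappa<1$, keep $v=0$. Each step $-[g/(4\|g\|)]$ is then uploaded, broadcast and added to $a$, and a refresh follows. Lemma 6 shows how to refresh with $O(d)$ bits.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$. Also $\|\nabla F_i(0)\|\le G$, where $G\ge\sqrt{2L\Delta}$.

**Assumption 2 (Dissimilarity).** Each $\nabla(F_i-F)$ is $\delta$-Lipschitz, where $0\le\delta\le2L$. The value $\delta=2L$ imposes no restriction.

**Assumption 3 (Oracle).** Each call returns an unbiased gradient estimate with variance at most $\sigma^2$, using fresh randomness.

Throughout, $C$ denotes a sufficiently large absolute constant. We assume $T_\varepsilon\ge1$ and
$$d\ge C\Lambda,\qquad \Lambda:=\log_2\big(2Nd(G+\sigma)/\varepsilon\big).\tag{3}$$
In particular $2NdT_\varepsilon(1+\sigma^2/\varepsilon^2)\le2^d$.

### 4.2 Notation and the hard functions

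Write $x=(z,y)\in\mathbb R^n\times\mathbb R$ with $n=d-1$, and let $e=(0,1)$. Superscripts $z$ and $y$ denote the two components of other vectors, and $\mathbb B(x,R)$ is a closed ball. Fix $\alpha=1/100$, integers $\lambda\ge10$ and $m\ge1$, and a real $k\ge64\lambda^5$. For every integer $h$ put $\ell_h=k\lambda^h$.

**The tree.** Let $H$ be the least integer with $(2\lambda)^H>m$. Take the first $m+1$ nodes $0,\dots,m$ in depth-first preorder of the complete $2\lambda$-ary tree of height $H$. Node $j$ has parent $\pi(j)$ and height $h(j)$ in the complete tree, where leaves have height $0$. Its retained descendants are $j+1,\dots,j^*$, with $j^*=j$ if there are none. For $j\ge1$, node $j-1$ is either $\pi(j)$ or a descendant of $\pi(j)$ of height $0$.

Define times
$$t_0=0,\qquad t_j=t_{j-1}+\ell_{h(j)},\qquad \bar t_j=t_{j^*}+2\ell_{h(j)-1}.$$
For $h<H$, at most $2m(2\lambda)^{-h}$ retained nodes have height $h$. Hence $t_m\le4km$.

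A node $j$ of height $h$ has $t_{j^*}-t_j\le\sum_{h'<h}(2\lambda)^{h-h'}\ell_{h'}\le2^{h+1}\ell_h$, where $h'$ ranges over nonnegative heights. Since $k\ge 64\lambda^5$, it follows that
$$4(\bar t_j-t_j)\le2^{h+4}\ell_h<\ell_{h-3}^2\qquad\text{if }h=h(j)\ge1.\tag{4}$$

**The path.** Let $u_1,\dots,u_m$ be independent and uniform in the unit ball of $\mathbb R^n$. Put
$$z_0=0,\qquad z_j=z_{\pi(j)}+\tfrac\alpha3\ell_{h(j)}u_j .$$
Let $\gamma$ interpolate the values $\gamma(t_j)=z_j$ linearly, and extend it as a constant on each side of $[0,t_m]$. Write $p(t)=(\gamma(t),t)$. The points $p_j=p(t_j)$ are the *waypoints*.

Every descendant $j'$ of $j$ has $\|z_{j'}-z_j\|\le\frac{2\alpha}3\ell_{h(j)-1}$. Applying this at $\pi(j)$ gives $\|z_j-z_{j-1}\|\le\alpha\ell_{h(j)}$, so $\gamma$ is $\alpha$-Lipschitz. These two facts give
$$\|\gamma(t)-z_j\|\le\alpha R_j(t)\quad\text{for }t_j\le t\le\bar t_j,\qquad R_j(t):=\min\{t-t_j,\ 3\ell_{h(j)-1}\}.\tag{5}$$

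**The pieces.** The *basin* of node $j$ is the compact convex set
$$A_j=\{(z,y):\ t_j\le y\le\bar t_j,\ \|z-z_j\|\le R_j(y)\}.$$
It is a cone with apex $p_j$, intersected with a finite cylinder.

A *piece* is a pair $(A,t)$ consisting of a set and a *date*. The pieces are the basins $(A_j,t_j)$ and the path pieces $(\{p(t)\},t)$ for $0\le t\le t_m$. In every case $A\subset\{y\ge t\}$. For $0\le j\le m$ define
$$\phi_j(x)=\min_{(A,t):\ t\le t_j}\Big\{y-2t+\tfrac12\operatorname{dist}(x,A)^2\Big\},\qquad f_j(x)=\max_{x'}\big\{\phi_j(x')-\|x'-x\|^2\big\}.$$
The hard function is $f_m$. Its truncation $f_j$ depends only on $u_1,\dots,u_j$.

A piece is *active* for $\phi_j$ at $x$ if it attains the minimum. Its *normal* is $\nu=x-q$, where $q$ is the projection of $x$ onto $A$. Let $\partial\phi_j(x)$ be the convex hull of the vectors $e+\nu$ over all active pieces. Lemmas 1–3 hold for every choice of the $u_j$.

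### 4.3 Smoothness and initial gap

**Lemma 1 (Smoothing).**

1. The maximizer $x'$ defining $f_j(x)$ is unique and is characterized by $2(x'-x)\in\partial\phi_j(x')$. Moreover, $\nabla f_j(x)=2(x'-x)$.
2. The gradient $\nabla f_j$ is $2$-Lipschitz, and $f_j(0)-\inf f_j\le9km$.
3. If $\phi_m(x')=\phi_j(x')$ at this maximizer, then $\nabla f_m(x)=\nabla f_j(x)$.

*Proof.* We have $\phi_j=\frac12\|\cdot\|^2-\Gamma$, where
$$\Gamma(x)=\max\big\{\langle q-e,x\rangle-\tfrac12\|q\|^2+2t:\ (A,t)\text{ a piece},\ t\le t_j,\ q\in A\big\}.$$
This is a maximum of affine functions over a compact set. So $\Gamma$ is convex, and $\partial\Gamma(x)=x-\partial\phi_j(x)$. Completing the square gives
$$f_j(x)=\|x\|^2-\min_{x'}\big\{\Gamma(x')+\tfrac12\|x'-2x\|^2\big\}.$$
Thus $x'=\operatorname{prox}_\Gamma(2x)$. Part 1 follows from the optimality condition and the formula for the gradient of a Moreau envelope.

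Next, $\nabla f_j(x)=(2\operatorname{prox}_\Gamma-I)(2x)$ is $2$-Lipschitz, because reflected proximal maps are nonexpansive. All pieces lie in $\{y\ge0\}$, so $f_j\ge\phi_j\ge-2t_m-\frac12$. The piece $(\{0\},0)$ gives $f_j(0)\le\frac12$. This proves part 2.

Finally, $\phi_m\le\phi_j$ everywhere. Equality at $x'$ makes $x'$ the maximizer for $f_m(x)$ as well, which proves part 3. ∎

### 4.4 Location of stationary points

**Lemma 2 (Small gradients occur only at the end).** If $\|\nabla f_m(z,y)\|\le1/6$, then $\|z-z_m\|\le1$.

*Proof.* We show that if $\partial\phi_m(z,y)$ contains a vector of norm at most $1/6$, then $\|z-z_m\|\le0.53$. The lemma follows by applying this at the maximizer $x'$, since $\|x'-x\|\le1/12$.

If $y\le-2$, every normal has $\nu^y\le-2$, so all vectors in $\partial\phi_m$ have norm at least $1$. Assume $y>-2$, and put $\zeta=z-\gamma(y)$ and $D=\|\zeta\|$. If $x$ projects to the apex of an active basin, the path piece of the same date is active and has the same normal. We treat such basins as path pieces.

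**Step 1: Normals of path pieces.** Let the path piece of date $t$ be active. The one-sided derivatives of its value in $t$ are $-2-\nu^y-\langle\nu^z,\gamma'(t\pm)\rangle$. Minimality gives
$$\nu^y\ge-2-\alpha\|\nu^z\|,\qquad\text{and}\qquad \nu^y\le-2+\alpha\|\nu^z\|\ \text{ if }t<t_m.\tag{6}$$
For $t=0$, the first inequality holds because $\nu^y=y>-2$.

Since $\nu^y=y-t$ and $\gamma$ is constant after $t_m$, (6) implies $\|\nu^z-\zeta\|=\|\gamma(y)-\gamma(t)\|\le\alpha(2+\alpha\|\nu^z\|)$. Hence
$$\|\nu^z-\zeta\|\le(1+D)/40.\tag{7}$$

**Step 2: The case $D\ge1/2$.** Put $w=(5\zeta/D,\,1)$. We claim that $\langle e+\nu,w\rangle\ge1$ for every active piece. All vectors in $\partial\phi_m$ then have norm at least $1/\sqrt{26}>1/6$.

For a path piece, the right side of (7) is at most $3D/40$. With (6) we get
$$\langle e+\nu,w\rangle\ge1+5\cdot\tfrac{37}{40}D-2-\alpha\cdot\tfrac{43}{40}D\ge4D-1\ge1.$$

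Now take a basin $A_j$ with projection $q\ne p_j$. Its normal is a nonnegative combination of the outer normals of the constraints that are tight at $q$. These are among $(\omega,-1)$, $(\omega,0)$ and $(0,1)$, where $\omega$ is the unit vector along $q^z-z_j$. In particular, $\nu^y\ge-\|\nu^z\|$.

If $\nu^y\ge5\|\nu^z\|$, then $\langle\nu,w\rangle\ge0$. Otherwise $\nu^z\ne0$, $|\nu^y|\le5\|\nu^z\|$, and $z-z_j=(R_j(q^y)+\|\nu^z\|)\,\omega$. By (5),
$$\|\gamma(y)-z_j\|\le\alpha R_j(q^y)+\alpha|\nu^y|\le\|z-z_j\|/20 .$$
Thus $\langle\omega,\zeta/D\rangle\ge19/21$, and again $\langle\nu,w\rangle\ge0$. Since $\langle e,w\rangle=1$, the claim follows.

**Step 3: The case $D<1/2$ and $y\le t_m-3$.** The path piece of date $y+2$ has value at most $-y-2+\frac12(0.52)^2<-y-1.8$. So an active basin $A_j$ must have $t_j-y\ge0.9$. Then
$$\|z-z_j\|\le\tfrac12+\alpha(t_j-y)\le t_j-y,$$
which means that $x$ projects to the apex.

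All normals therefore come from path pieces, and $\|\nu^z\|<1$ by (7). For $t<t_m$, (6) gives $\nu^y\le-1.99$. For $t=t_m$ we have $\nu^y\le-3$. So all vectors in $\partial\phi_m$ have norm at least $0.99$.

The remaining case is $D<1/2$ and $y>t_m-3$. There $\|z-z_m\|\le\frac12+3\alpha=0.53$. ∎

### 4.5 Where a piece can be active

For $j\ge1$ define
$$S_j=\{(z,y):\|z-z_j\|\le4\ell_{h(j)-1}\}\ \cup\bigcup_{0<\tau\le\ell_{h(j)}}\mathbb B\big(p(t_{j-1}+\tau),\ \tau/\lambda\big).$$

**Lemma 3 (Active regions are thin).** If a piece with date in $(t_{j-1},t_j]$ is active for $\phi_m$ at $x$, then $x\in S_j$ or $\|x-p_{j-1}\|\le5\lambda^2$.

*Proof.* **Step 1: Comparison with an enclosing basin.** Let $(A,t)$ be the active piece, and put $D=\operatorname{dist}(x,A)$. Suppose that $A+\mathbb B(0,W)\subset A_a$ for some node $a$. Then $\operatorname{dist}(x,A_a)\le(D-W)_+$. Comparing the values of the two pieces gives
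$$D\min\{D,W\}\le D^2-(D-W)_+^2\le4(t-t_a).\tag{8}$$
The inclusion also forces $t\le\bar t_a$. So (4) and (8) yield
$$D<\ell_{h(a)-3}\qquad\text{if }h(a)\ge1\text{ and }W\ge\ell_{h(a)-3}.\tag{9}$$

**Step 2: The basin $A_j$.** Put $h=h(j)$ and $a=\pi(j)$. Every point of $A_j+\mathbb B(0,\ell_{h-2})$ satisfies
$$\|z-z_a\|\le\tfrac\alpha3\ell_h+3\ell_{h-1}+\ell_{h-2}\le\tfrac12\ell_h,\qquad t_a+\tfrac12\ell_h\le y\le\bar t_a,$$
and so lies in $A_a$. By (9), $D<\ell_{h-2}$. Hence $x$ belongs to the first part of $S_j$.

**Step 3: The path piece of date $t=t_{j-1}+\tau$.** Let $a$ be $j-1$ or one of its ancestors, and suppose that $\tau\le\ell_{h(a)-1}$. Then $t+\tau/3\le\bar t_a$ and $R_a(t)\ge\tau$. By (5), $\mathbb B(p(t),\tau/3)\subset A_a$.

If $\tau\le\ell_{h(j-1)-1}$, take $a=j-1$. Then (8) gives $D\le\max\{2\sqrt\tau,12\}$.

Otherwise $j$ is not a child of $j-1$, so $h(j-1)=0$ and $\tau>\ell_{-1}$. Choose $h$ with $\ell_{h-2}<\tau\le\ell_{h-1}$. Then $1\le h\le h(j)+1\le H$, so $j-1$ has an ancestor $a$ of height $h$. Now (9) gives $D<\ell_{h-3}<\tau/\lambda$.

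In both cases $D\le\max\{\tau/\lambda,4\lambda\}$. If $\tau\ge4\lambda^2$, then $x\in S_j$. If not, $\|x-p_{j-1}\|\le4\lambda+1.01\cdot4\lambda^2\le5\lambda^2$. ∎

### 4.6 Every waypoint must be visited

Put $V_j=\mathbb B(p_j,8\lambda^2)$. For $j\ge1$ we have $V_j\subset S_j$.

Fix $\theta\in(0,1]$, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli($\theta$) coins, one for each successive oracle call. With coin $\xi$, the oracle $\mathcal O_j$ returns
$$\mathcal O_j(x)=\begin{cases}(\xi/\theta)\nabla f_j(x),&x\in V_0\cup\dots\cup V_j,\\ \nabla f_j(x),&\text{otherwise.}\end{cases}$$
It is exact when $\theta=1$.

For $j<m$, call $x$ *$j$-bad* if $x$, or the maximizer $x'$ defining $f_j(x)$, lies in $S_{j+1}\cup\dots\cup S_m$. Put $\beta=4m(1200/\lambda)^n$.

**Lemma 4 (Locality).** Let $0\le j<m$.

1. A point determined by $u_1,\dots,u_j$ is $j$-bad with probability at most $\beta$.
2. If $x$ is not $j$-bad, then $x\notin V_{j+1}$ and $\|\nabla f_m(x)\|>1/6$.
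3. If $x$ is not $j$-bad and $x\notin V_j$, then $\mathcal O_j(x)=\mathcal O_m(x)$ for either value of the coin.

*Proof.* **Part 1.** Both $x$ and $x'$ are determined by $u_1,\dots,u_j$. Fix $l>j$, condition on $u_1,\dots,u_{l-1}$, and consider a fixed point $(z,y)$. Membership in the first part of $S_l$ confines $u_l$ to a fixed ball of radius $1200/\lambda$.

On $[t_{l-1},t_l]$ the velocity of $\gamma$ is $v=v_0+\frac\alpha3u_l$, with $v_0$ fixed. Suppose that the point lies in $\mathbb B(p(t_{l-1}+\tau),\tau/\lambda)$, and put $\tau'=y-t_{l-1}$. Then $|\tau'-\tau|\le\tau/\lambda$, so $\tau'>0$ and
$$\|z-z_{l-1}-\tau'v\|\le1.01\,\tau/\lambda\le2\tau'/\lambda .$$
This confines $u_l$ to a ball of radius $600/\lambda$ that does not depend on $\tau$.

A ball of radius $R$ contains $u_l$ with probability at most $R^n$. Summing over the two balls, the two points and all $l$ proves part 1.

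**Part 2.** This follows from $V_{j+1}\subset S_{j+1}$, and from Lemma 2 together with $x\notin S_m$.

**Part 3.** The point $x$ lies in none of $V_j,\dots,V_m$, so it suffices to show that the gradients agree. If they do not, Lemma 1 shows that a piece of date greater than $t_j$ is active for $\phi_m$ at $x'$. Since $x'$ avoids $S_l\supset V_l$ for every $l>j$, Lemma 3 gives $\|x'-p_j\|\le5\lambda^2$.

Compare any piece active for $\phi_j$ at $x'$ with $(\{p_j\},t_j)$, which has the latest date. This gives $\|\nu\|\le\|x'-p_j\|$. By Lemma 1, $\|x-x'\|\le(1+5\lambda^2)/2$. Hence $x\in V_j$, a contradiction. ∎

**Lemma 5 (Ordered visits).** Give all clients the same oracle, and fix the seed and the coins. Suppose that every run queries at most $Q$ distinct points. With probability at least $1-m(Q+1)\beta$ over $u_1,\dots,u_m$, the following hold.

1. For each $j<m$, the runs with $\mathcal O_j$ and $\mathcal O_m$ coincide until the first query in $V_j$ has been issued.
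2. If the run with $\mathcal O_m$ outputs a point with $\|\nabla f_m\|\le1/6$, then it queries each of $V_0,\dots,V_{m-1}$, and the first visits occur in this order.

*Proof.* The queries and output of the run with $\mathcal O_j$ are determined by $u_1,\dots,u_j$. With the stated probability, none of them is $j$-bad, for any $j<m$. Part 1 then follows from Lemma 4(3) by induction over the events.

If $V_j$ is never queried, the two runs have the same output, and Lemma 4(2) shows that its gradient is too large. Lemma 4(2) also shows that no query up to and including the first visit to $V_j$ lies in $V_{j+1}$. ∎

**Scaling.** In the lower bounds, all clients hold
$$F(x)=\frac{72\varepsilon^2}{L}f_m\Big(\frac{Lx}{12\varepsilon}\Big),\qquad m=\Big\lfloor\frac{T_\varepsilon}{648k}\Big\rfloor.\tag{10}$$
By Lemma 1, $F$ is $L$-smooth with gap at most $\Delta$, and hence $\|\nabla F(0)\|\le\sqrt{2L\Delta}\le G$. Assumption 2 holds for every $\delta$. Gradients are multiplied by $6\varepsilon$, so accuracy $\varepsilon$ corresponds to $\|\nabla f_m\|\le1/6$. We may therefore work with $f_m$ directly.

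### 4.7 Analysis of the algorithm

**Lemma 6 (Cost of Algorithm 1).** Let $\sigma=0$ and $s\ge C\Lambda$. Algorithm 1 finds an $\varepsilon$-stationary point with workspace $s$, using $O(Nd(T_\varepsilon+\Lambda))\le2^d$ oracle calls and
$$B\le Cd\big(T_\varepsilon2^{-s/d}+\delta\Delta/\varepsilon^2+\Lambda\big).$$

*Proof.* We use the normalization of Section 3.3. Comparing volumes of lattice cubes shows that a ball of radius $R$ contains at most $(\sqrt{2\pi \mathrm e}\,(16R+\frac12))^d\le(80R+3)^d$ points of $\mathcal L$.

**Step 1: Descent.** After a refresh, $c$ is within $3/32$ of $\nabla(F-F_1)(a)$. In line 1 we always have $\bar\delta\|v\|\le1/8$. Thus $\|g-\nabla F(a+v)\|\le1/4$, and the output has gradient norm at most $1$.

A step has length at most $9/32$, and its inner product with $g$ is at most $-\frac7{32}\|g\|$. So it changes $F(a+v)$ by at most
$$-\tfrac7{32}\cdot\tfrac34+\tfrac14\cdot\tfrac9{32}+\tfrac12\big(\tfrac9{32}\big)^2<-\tfrac1{20}.$$
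Line 4 does not change $a+v$. Hence there are at most $20T_\varepsilon$ steps.

**Step 2: Anchor moves.** Let $\kappa\ge1$. In line 4 we have $\|b\|\le2$, so $b$ takes $O(d)$ bits. The anchor moves by at most $2\kappa$. Afterwards $\|v\|\le(\kappa+1)/32\le\kappa/16$, so at least $3\kappa$ steps precede each move.

If $\kappa<1$, each step is a move of length at most $9/32$ and takes $O(d)$ bits. In both cases there are $O(T_\varepsilon(2^{-s/d}+\bar\delta)+1)$ moves.

**Step 3: Refreshing.** In the first refresh, the clients upload their rounded gradients in full and the server sends $c$. This takes $O(d\Lambda)$ slots.

The function $F_i-F_1$ is $2\bar\delta$-smooth. So each later move changes $D_i$ by at most $2$ in norm, including rounding. Choose a prime $P$ with $323^d<P\le2\cdot323^d$. Consider a uniformly random linear form modulo $P$ in the integer coordinates of $\mathcal L$. It vanishes at a given nonzero lattice point of norm at most $4$ with probability $1/P$. There are fewer than $P$ such points, so some additive map $\chi:\mathcal L\to\mathbb Z/P\mathbb Z$ vanishes at none of them. Fix this map in advance.

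Each client uploads $\chi([\nabla F_i(a)])$, from which the server obtains $\chi(D_i)$. Only one lattice point within distance $2$ of the old $D_i$ has this image, so the server recovers $D_i$. It then sends the change in $c$, a lattice vector of norm at most $3$. The refresh takes $O(d)$ slots.

The final upload of $v$ takes $O(d\Lambda)$ slots. Adding these costs gives the bound on $B$.

**Step 4: Memory and calls.** For $\kappa\ge1$ we always have $\|v\|\le2\kappa$, so $v$ needs at most $d(\log_2\kappa+8)\le s-2d$ bits. For $\kappa<1$ no displacement is stored. Counters need $O(\Lambda)$ bits.

A message that does not fit in the free workspace is sent in parts, by repeating the same exact oracle call. This costs at most one call per client per slot. The total is at most $2^d$ by (3). ∎

### 4.8 Main theorem

**Theorem 1 (Memory–communication trade-off).** Let Assumptions 1–3 and (3) hold with $\sigma=0$.

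**(a)** Every successful algorithm with workspace $s$ and at most $2^d$ oracle calls has
$$B\ge d\big(T_\varepsilon2^{-s/d}/C-2\big).$$

**(b)** With no limit on oracle calls, $B\ge d\big(T_\varepsilon2^{-5s/d}/C-2\big)$.

**(c)** If $s\ge C\Lambda$, a deterministic algorithm with at most $2^d$ oracle calls succeeds with
$$B\le Cd\big(T_\varepsilon2^{-s/d}+\delta\Delta/\varepsilon^2+\Lambda\big).$$

Parts (a) and (b) hold for identical clients and count only downloads.

*Proof.* Part (c) is Lemma 6. We prove (a) and (b) together.

**Step 1: Parameters.** We may assume $2^{s/d}\le T_\varepsilon$ and $B\le dT_\varepsilon$, since otherwise the claims are trivial. Then $s\le dn$ by (3), so $2^{s/n}\le2\cdot2^{s/d}$.

In case (a) put $Q=2^d$. In case (b) put $Q=2^{d+s}$. This bounds the number of distinct query points, because each client has at most $B+1$ different logs during a run and $N(B+1)2^s\le2^{d+s}$. Take $\theta=1$,
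$$\lambda=\lceil2^{20}Q^{1/n}\rceil,\qquad k=\max\{64\lambda^5,\ 2^{18}\lambda^22^{s/n}\},$$
and $m$ as in (10). Then $k\le C2^{s/d}$ in case (a), and $k\le C2^{5s/d}$ in case (b).

It suffices to prove $B\ge d(m-1)$, and we may assume $m\ge2$. Since $m\le2^d$, the conclusion of Lemma 5 fails with probability at most $8m^22^{-9n}\le1/10$.

**Step 2: Reaching the next waypoint needs a long download.** Fix the seed, and let $1\le j<m$. Run the algorithm with $\mathcal O_{j-1}$ until its first query in $V_{j-1}$. Let $Y_j$ be the set of all points that any client could query, with any workspace content, after any extension of its current log by at most $d$ bits. If $V_{j-1}$ is never queried, let $Y_j$ be empty.

The set $Y_j$ is determined by $u_1,\dots,u_{j-1}$, and $|Y_j|\le N2^{s+d+1}$. A fixed point lies in $V_j$ only if $u_j$ lies in a fixed ball of radius $2400\lambda^2/k$. Therefore
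$$\Pr[\,Y_j\cap V_j\ne\emptyset\text{ for some }j\,]\le mN2^{s+d+1}\Big(\frac{2400\lambda^2}{k}\Big)^n\le mN2^{d+1-6n}\le\frac1{10}.$$

**Step 3: Summing over waypoints.** Average over the seed. With probability at least $2/3-1/5>0$, the run with $\mathcal O_m$ finds a stationary point, the conclusion of Lemma 5 holds, and every $Y_j$ misses $V_j$.

Such a run visits $V_0,\dots,V_{m-1}$ in order. At its first visit to $V_{j-1}$, its logs are those used to define $Y_j$. So more than $d$ download slots occur between that visit and the first visit to $V_j$. Summing over $j$ gives $B\ge d(m-1)$. ∎

For $s\ge C\Lambda$, parts (a) and (c) match up to an absolute constant whenever $s\le d\log_2(L/\delta)$ and $T_\varepsilon2^{-s/d}\ge C\Lambda$. For $C\Lambda\le s\le d$ and $T_\varepsilon\ge C\Lambda$, parts (b) and (c) give $\Theta(dT_\varepsilon)$ for every $\delta$, even with unlimited local computation.

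**Corollary 1 (Memory needed for drift correction).** In the setting of Theorem 1, suppose that $\delta\le L/2$ and $\delta\Delta/\varepsilon^2\ge\Lambda$. Workspace $\lceil d\log_2(L/\delta)\rceil$ suffices for $B=O(d\delta\Delta/\varepsilon^2)$. Conversely, let $M\ge1$. Every successful algorithm with at most $2^d$ calls and $B\le Md\delta\Delta/\varepsilon^2$ has
$$s\ge d\log_2(L/\delta)-d\log_2(CM).$$

*Proof.* The first claim follows from Theorem 1(c). For the second, Theorem 1(a) gives $T_\varepsilon2^{-s/d}/C\le MT_\varepsilon\delta/L+2\le3MT_\varepsilon\delta/L$. Take logarithms. ∎

### 4.9 Stochastic gradients and the minimax rate

**Theorem 2 (Memory and oracle calls).** Let Assumptions 1–3 and (3) hold, with $1\le s\le d$ and $T_\varepsilon\ge C$. Even with identical clients and unlimited communication, every successful algorithm has
$$Q\ge\frac1C\cdot\frac ds\cdot\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

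*Proof.* By (3) we may assume $Q\le2^d$. Take $\lambda=2^{30}$, $k=64\lambda^5$, and $m\ge2$ as in (10).

**Step 1: Variance.** Let $(A,t)$ be active for $\phi_m$ at $p_j$. Comparison with $(\{p_j\},t_j)$, together with $A\subset\{y\ge t\}$, gives $\frac12\|\nu\|^2\le2(t-t_j)\le2\|\nu\|$. So $g=e+\nu$ has norm at most $5$.

By Lemma 1, $\nabla f_m(p_j-g/2)=g$. Smoothness then gives $\|\nabla f_m\|\le17\lambda^2$ on $V_j$. After scaling, $\mathcal O_m$ satisfies Assumption 3 if we set
$$1/\theta=1+\sigma^2/(102\lambda^2\varepsilon)^2 .$$

**Step 2: Reaching the next waypoint needs many informative calls.** Fix the seed and the coins. A call is *lucky* if its coin equals $1$. Put $b=\lfloor d/s\rfloor$, and let $1\le j<m$.

Run the algorithm with $\mathcal O_{j-1}$ until its first query in $V_{j-1}$. Starting with that query, continue with $\mathcal O_{j-1}$, but after each of the first $b$ lucky calls set the caller's workspace to an arbitrary string. Stop once the next lucky query, or the $Q$-th query overall, has been issued. Let $Y_j$ be the set of query points in all these continuations.

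The set $Y_j$ is determined by $u_1,\dots,u_{j-1}$, and $|Y_j|\le Q2^{bs}\le4^d$. The probability that Lemma 5 fails, or that some $Y_j$ contains a $(j-1)$-bad point, is at most $2m4^d\beta\le1/6$.

Assume that neither happens. By induction, the true run follows one of these continuations:

- At an unlucky call in $V_{j-1}$, both oracles return zero.
- At any other unlucky call, they agree by Lemma 4(3).
- At one of the first $b$ lucky calls, we choose the string to be the true new workspace.

By Lemma 4(2), $Y_j$ misses $V_j$. So at least $b+1>d/s$ lucky calls occur from the first visit to $V_{j-1}$ up to, but not including, the first visit to $V_j$.

**Step 3: Counting.** With probability at least $2/3-1/6$, the first $Q$ coins contain at least $(m-1)d/s$ ones. Their expected number is $Q\theta$. Hence $Q\ge(m-1)d/(2s\theta)$, which proves the theorem. ∎

**Corollary 2 (Minimax number of rounds).** In the setting of Theorem 2, suppose also that $s\ge C\Lambda$. In each round, let every client make at most $K$ oracle calls and exchange at most $s$ bits in each direction. For every $\delta$, the least number of rounds $T^*$ of a successful algorithm satisfies
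$$\frac UC\le T^*\le C\Lambda U,\qquad U=\frac ds\cdot\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{NK\varepsilon^2}\Big).$$

*Proof.* **Step 1: Lower bound.** Theorem 1(b) bounds $sT^*$ from below, and Theorem 2 bounds $NKT^*$. Together they give $T^*\ge U/C$.

**Step 2: Upper bound.** We use standard random block-coordinate SGD. Split the coordinates into $J=\lceil d/r\rceil$ blocks of size at most $r$, where $r$ is a small constant times $s/\Lambda$. At each step the seed selects a uniformly random block, with projector $\mathcal P$.

Each client takes $K'=\lfloor100\sigma^2/(N\varepsilon^2)\rfloor+1$ samples at the shared point $x$. It rounds their block coordinates to multiples of $\varepsilon/(10\sqrt d)$ and uploads the sum. The server forms the average of all samples, rounds it to the same grid, and broadcasts the result $v$. The next point is $x^+=x-v/L$.

Smoothness and the choice of $K'$ give
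$$F(x^+)\le F(x)-\frac{\|\mathcal P\nabla F(x)\|^2}{2L}+\frac{\|v-\mathcal P\nabla F(x)\|^2}{2L},\qquad \mathbb E\|v-\mathcal P\nabla F(x)\|^2\le\frac{\varepsilon^2}{25J}.$$
Sum over $M=\lceil50JT_\varepsilon\rceil$ steps. A uniformly chosen iterate then has $\mathbb E\|\nabla F\|^2\le2\varepsilon^2/25$, so it is $\varepsilon$-stationary with probability at least $0.92$. The method uses $M\lceil K'/K\rceil=O(\Lambda U)$ rounds.

**Step 3: Word length.** The same estimates give $\sum\mathbb E\|v\|^2\le M\varepsilon^2$. Hence every oracle reply has second moment at most $\sigma^2+2G^2+2M^2\varepsilon^2$. By Markov's inequality, with probability at least $0.9$ all $MNK'$ replies have norm at most $2^{O(\Lambda)}\varepsilon$.

On this event, all stored and transmitted integers fit in $O(\Lambda)$ bits. Aborting on overflow enforces the budgets and leaves success probability above $2/3$. ∎

Take $s=\Theta(r\Lambda)$ and solve for $\varepsilon^2$ to obtain (2), up to logarithms. Thus the factors $\rho^{-2}$ and $\rho^{-1}$ in (1) can be improved to $\rho^{-1}$ and $\rho^{-1/2}$. No choice of subspaces, control variates or local solver within these budgets improves the exponents further.

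## 5 Conclusion

In the worst case, the communication saved by local training is governed by the writable memory per parameter. Below one bit per parameter the saving is at most a constant factor, even for identical data, and the number of gradient calls grows by the factor $d/s$. Above that level, each further bit per parameter halves the communication, until the cost of full-memory drift correction is reached at $\log_2(L/\delta)$ bits.

These results concern general smooth nonconvex objectives, and we have not optimized the constants. They do not exclude gains from extra structure such as low-rank Hessians. The upper bound does not charge for the read-only anchor and correction. Two questions remain open here: the exact constant in the exponent when $s\gg d$ and computation is unlimited, and the corresponding trade-off for convex objectives.
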